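# The sharp cost of sparsity and risk diversification under arbitrary correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

A portfolio manager would like low variance, few positions and evenly shared risk. We determine, up to absolute constants, how far these three aims conflict in the worst case. Portfolios are long-only, risk is attributed by Euler contributions, and the covariance matrix is positive definite with correlations of either sign. Suppose that all asset variances are at most one and that some portfolio has variance at most $v\le1$. Then some portfolio of at most $K$ assets, whose holdings have exactly equal risk contributions, has variance $O(v\log^2(2/v)+1/K)$. The bound does not depend on the size of the market, and its order is optimal for all $v$ and $K$. We also find the optimal order when contributions may differ by a factor $\gamma$, and when risk shares and benchmark weights are both capped at $1/m$. The upper bounds come from Sharpe ratio guarantees for a deterministic algorithm. Given a target ratio, it uses $O(nK\log^2(2K))$ arithmetic operations on $n$ assets and solves one convex risk budgeting problem. The lower bounds hold even when all assets have the same variance.

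**Keywords** Sparse portfolio selection · Risk parity · Worst-case analysis · Approximate Carathéodory theorem

## 1 Introduction

Portfolios obtained from the mean-variance model [14] may place most of their risk on a few assets. Risk parity [13] corrects this by equalizing the risk contributions, but it holds every asset in the market, which is expensive to trade and to monitor. It is therefore natural to ask for a portfolio that is efficient, sparse and diversified in risk at the same time.

Li and Zhang [12] pursued this goal with their JMV model. It adds two penalties to the mean-variance objective: one promotes sparsity, and the other penalizes the dispersion of the marginal risks of Zhu et al. [21]. Their theory concerns local minimizers, and their evidence that the three aims are compatible is empirical. Feng and Palomar [9], Kaucic [11] and Anis and Kwon [1] also combined asset selection with risk parity. Cesarone and Tardella [4] observed that bounding the contributions can lead to a portfolio that omits some assets and has less variance than risk parity. The formulation closest to ours is that of Cesarone et al. [3], who optimize over the set of assets on which risk is equalized and propose a greedy heuristic for this hard problem. Costa and Kwon [8] and Freitas Paulo da Costa et al. [10] trade departures from parity against performance. These works give models and solution methods, and leave open how much efficiency the requirements can destroy.

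Some parts of that question are understood. If variances are at most one, sparsity alone raises the variance from $v$ to at most $v+1/K$. This is Maurey's approximate Carathéodory theorem [17], which has deterministic versions [7, 15], but it gives no control of risk contributions. For parity alone, Maillard et al. [13] placed the variance between those of the minimum variance and equally weighted portfolios. Conditions for parity to be exactly optimal are given in [13, 16]. To our knowledge, no published result bounds the joint cost for arbitrary correlations, independently of the number of assets. The difficulty comes from hedging. When correlations can be negative, removing or reweighting a position may increase the variance by an arbitrarily large factor.

This paper determines the worst-case joint cost. Its contributions are as follows.

First, in markets with asset variances at most one and minimum variance at most $v\le 1$, the worst-case variance of the best $K$-sparse risk parity portfolio has order
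$$v\log^2(2/v)+1/K .$$
Theorem 1 gives the sharp order more generally, for every tolerance $\gamma$ on the ratio of contributions and every cap $1/m$ on risk shares. The benchmark is then a portfolio with weights at most $1/m$. A fixed tolerance does not improve the order of the cost.

Second, we prove a Sharpe ratio inequality for exact parity that has small constants and holds for every mean vector (Theorem 2). It implies that every long-only portfolio is a mixture of sparse risk parity portfolios with controlled average volatility.

Third, the upper bounds are attained by an algorithm that buys and sells integer lots and then solves a single convex problem. Its guarantees are global.

We use Euler risk contributions. They coincide with the marginal risks of [12, 21] when the assets have equal variances, and Theorem 1 is sharp within that class. For unequal variances, Example 1 shows that no theorem of this kind holds for those marginal risks.

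Section 2 fixes the notation. Section 3 presents the model and the theorems. Section 4 gives the algorithm and its analysis. Section 5 constructs the worst-case markets, and Sect. 6 concludes.

## 2 Preliminaries

A market consists of $n$ assets with mean excess return vector $\mu$ and positive definite covariance matrix $\Sigma=(\sigma_{ij})$. Write $\sigma_i=\sqrt{\sigma_{ii}}$, and let $e$ be the vector of ones. A *position* is a nonzero vector $x\ge0$. A *portfolio* is an element of $X=\{x\ge0: e^\top x=1\}$. We put
$$V(x)=x^\top\Sigma x,\qquad \sigma(x)=\sqrt{V(x)},\qquad \mathrm{Sh}(x)=\frac{\mu^\top x}{\sigma(x)},\qquad a(x)=\sum_i\sigma_ix_i .$$
The quotient $a(x)/\sigma(x)\ge1$ is the diversification ratio [5]. For $x\ge0$ we abbreviate $|x|=e^\top x$. The indicator vector of a set $S$ is $1_S$.

**Definition 1** The Euler risk contribution of asset $i$ is $RC_i(x)=x_i(\Sigma x)_i$. For $\gamma\ge1$, a position $x$ is *$\gamma$-balanced* if
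$$0<RC_i(x)\le\gamma\,RC_j(x)\qquad\text{for all } i,j\in\mathrm{supp}(x).$$
A $1$-balanced portfolio is called a *risk parity portfolio*.

The contributions sum to $V(x)$. Dividing a position by $|x|$ changes neither its Sharpe ratio nor its risk shares $RC_i(x)/V(x)$.

The marginal risk used in [12, 21] is
$$MR_i(x)=\sigma_{ii}x_i^2+2\sum_{j\ne i}\frac{\sigma_{ii}}{\sigma_{ii}+\sigma_{jj}}\,\sigma_{ij}x_ix_j .$$
If all variances are equal, then $MR_i=RC_i$. Otherwise even the requirement $MR_i\ge0$ can exclude every good hedge.

**Example 1** Let $\sigma_1=1$, $\sigma_2=1/2$ and $\sigma_{12}=-\rho/2$, where $15/16\le\rho<1$. The portfolio $(1/3,2/3)$ has variance $2(1-\rho)/9$, which tends to zero as $\rho\to1$. Since $MR_1(x)=x_1(x_1-\frac45\rho x_2)$, a portfolio with $MR_1(x)\ge0$ has $x_1=0$ or $x_1\ge3/7$. In both cases $V(x)\ge(x_1-x_2/2)^2\ge1/49$. The same bound applies to equal weights on any subset of the assets.

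We use the standard existence theorem for risk budgeting.

**Lemma 1** [13, 18] *For every nonzero $b\ge0$ there is a unique position $z(b)$ with support $\mathrm{supp}(b)$ and $RC_i(z(b))=b_i$ for all $i$. It minimizes the strictly convex function $\frac12V(z)-\sum_{b_i>0}b_i\ln z_i$ over the positions with that support.*

We call $b$ a *budget*. Note that $V(z(b))=|b|$.

## 3 BMV model and theory

Fix integers $1\le m\le K$ and a real number $\gamma\ge1$. Replacing the two penalties of [12] by constraints leads to the balanced minimum variance model
$$
\begin{aligned}
\text{BMV}\qquad\min\quad&V(x)\\
\text{s.t.}\quad&x\in X,\quad|\mathrm{supp}(x)|\le K,\quad x\text{ is }\gamma\text{-balanced},\\
&RC_i(x)\le V(x)/m,\quad i=1,\dots,n .
\end{aligned}
$$
Denote its feasible set by $\mathcal P(K,\gamma,m)$. The last constraint is automatic for $m=1$. In general it forces at least $m$ holdings.

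For $0<v\le1$, call a market *$(v,m)$-admissible* if all $\sigma_i\le1$ and some $p\in X$ satisfies $V(p)\le v$ and $\max_ip_i\le1/m$. The worst-case value of BMV is
$$\Phi(v,K,\gamma,m)=\sup\ \inf_{x\in\mathcal P(K,\gamma,m)}V(x),$$
where the supremum runs over the $(v,m)$-admissible markets of all sizes. For $r>0$ define
$$\Lambda_\gamma(r)=\ell\left(1+\frac{\ell}{\log_2(2\gamma)}\right),\qquad\text{where }\ \ell=\log_2\left(2+\frac r\gamma\right). \tag{1}$$

**Theorem 1** *Let $0<v\le1$, $\gamma\ge1$ and $1\le m\le K$, and put $\Lambda=\Lambda_\gamma(1/(mv))$. Then*
$$10^{-5}\left(v\Lambda+\frac1K\right)\le\Phi(v,K,\gamma,m)\le900\left(v\Lambda+\frac1K\right).$$
*Both inequalities remain true if the supremum is restricted to markets with all $\sigma_i=1$.*

For $m=1$ and $v\to0$ there are three regimes.

| Tolerance $\gamma$ | Order of the worst-case variance |
|---|---|
| fixed, including exact parity | $v\log^2(1/v)+1/K$ |
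| $v^{-\varepsilon}$, with $0<\varepsilon<1$ fixed | $v\log(1/v)+1/K$ |
| at least a fixed multiple of $1/v$ | $v+1/K$ |

Thus balancing the risk changes the sparsity term $1/K$ only by a constant factor. The choice of assets is essential. For uncorrelated assets with volatilities $1/n,1,\dots,1$, the minimum variance portfolio holds every asset and has variance below $n^{-2}$, whereas risk parity on the same assets has variance $n/(2n-1)^2$.

The upper bounds take the form of Sharpe ratio guarantees, which need no normalization of the variances. For exact parity the constants are small and $\mu$ is unrestricted.

**Theorem 2** *Let $\mu\in\mathbb R^n$, $p\in X$ and $K\ge1$, and suppose that*
$$0<s\le\frac{\mu^\top p}{(1+\ln K)\,\sigma(p)+\dfrac{3\,a(p)}{2\sqrt K}} . \tag{2}$$
*Then some risk parity portfolio $x$ with at most $K$ assets has $\mathrm{Sh}(x)\ge s$.*

**Theorem 3** *Let $\mu>0$, $\gamma\ge1$ and $1\le m\le K$. Let $p\in X$ satisfy $\mu_ip_i\le\mu^\top p/m$ for all $i$, and suppose that*
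$$0<s\le\frac{\mu^\top p}{\max\left\{15\sqrt{\Lambda_\gamma(K/m)}\;\sigma(p),\ 6\,a(p)/\sqrt K\right\}} . \tag{3}$$
*Then some $x\in\mathcal P(K,\gamma,m)$ has $\mathrm{Sh}(x)\ge s$.*

In both theorems $x$ is proportional to $z(b)$ for a budget $b$ computed in $O(nK\log^2(2K))$ arithmetic operations. The computation uses $s$ but not $p$. The proofs are in Sect. 4.

Taking $\mu=e$, $v=1/K$ and $\gamma=m=1$ in Theorem 1 shows that $1+\ln K$ in (2) cannot be replaced by $o(\ln K)$. Theorem 2 has two further consequences.

**Corollary 1** *Let $p\in X$ and $D=a(p)/\sigma(p)$.*

*(i) If $\mu^\top p>0$, some risk parity portfolio with at most $\lceil D^2\rceil$ assets has Sharpe ratio at least $\mathrm{Sh}(p)/(3.2+2\ln D)$.*

*(ii) Let $x^S$ be the risk parity portfolio with support $S$. For every $K\geq1$, $p$ is a convex combination $\sum_{1\le|S|\le K}\lambda_Sx^S$ with*
$$\sum_S\lambda_S\,\sigma(x^S)\le(1+\ln K)\,\sigma(p)+\frac{3\,a(p)}{2\sqrt K}.$$

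**Proof of Corollary 1** For (i), use $K=\lceil D^2\rceil\le2D^2$ in (2).

For (ii), minimize $\sum_S\lambda_S\sigma(x^S)$ subject to $\lambda\ge0$ and $\sum_S\lambda_Sx^S=p$. Singletons make this linear program feasible, and the constraints imply $\sum_S\lambda_S=1$. Its dual maximizes $\mu^\top p$ over all $\mu\in\mathbb R^n$ with $\mu^\top x^S\le\sigma(x^S)$ for $1\le|S|\le K$. By Theorem 2, for every such $\mu$ the number $\mu^\top p$ is at most the denominator in (2). □

**Proof of Theorem 1, upper bound** Take an admissible market with its portfolio $p$, so that $a(p)\le1$. Put $K'=\min\{K,\max\{m,\lceil1/v\rceil\}\}$. Then $m\le K'\le K$ and $1/K'\le\max\{1/K,v\}$. Moreover $K'/m\le1+2/(mv)$, so
$$2+\frac{K'}{\gamma m}\le2\left(2+\frac1{\gamma mv}\right).$$
Since $\ell\ge1$ in (1), this gives $\Lambda_\gamma(K'/m)\le4\Lambda$. Apply Theorem 3 with $K'$, with $\mu=e$ and with equality in (3). Here $\mathrm{Sh}(x)=1/\sigma(x)$ on $X$. We obtain $x\in\mathcal P(K',\gamma,m)\subseteq\mathcal P(K,\gamma,m)$ with
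$$V(x)\le\max\{900\,v\Lambda,\ 36/K'\}\le900\,(v\Lambda+1/K).\qquad\square$$

## 4 Accumulation and liquidation algorithm

The algorithm first accumulates a sparse integer position of high utility. It then sells lots as long as a sale is cheap. If no cheap sale exists, the marginal utilities certify a good budget. A potential argument shows that cheap sales cannot exhaust the accumulated utility.

Unit forward and backward steps are familiar from stagewise regression [20], and the harmonic sums below recall the analysis of greedy set cover [6].

### 4.1 A certificate for a budget

Define the utility, its gradient and an adjusted utility by
$$U(y)=\mu^\top y-\tfrac12V(y),\qquad g(y)=\mu-\Sigma y,\qquad W(y)=U(y)-\tfrac12|y| .$$
The next lemma bounds $\mathrm{Sh}(z(b))$ without computing $z(b)$. Part (ii) is in the spirit of bounds on the price of proportional fairness [2]. See [19] for the correspondence between risk budgeting and Nash bargaining.

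**Lemma 2** *Let $y$ be a position and $b$ a budget with support $S\supseteq\mathrm{supp}(y)$.*

*(i) If $g_i(y)\ge0$ for all $i\in S$, then $\ \mathrm{Sh}(z(b))\ge2|b|^{-1/2}\sum_{i\in S}\sqrt{b_iy_ig_i(y)}$.*

*(ii) If $\mu\ge0$ and $b_i\ge\mu_iy_i$ for all $i$, then $\ \mathrm{Sh}(z(b))\ge(\mu^\top y)^2/(|b|\,\sigma(y))$.*

**Proof of Lemma 2** Let $z=z(b)$. Then $(\Sigma z)_i=b_i/z_i$ on $S$, so $y^\top\Sigma z=\sum_{i\in S}b_iy_i/z_i$. In case (i),
$$\mu^\top z=y^\top\Sigma z+g(y)^\top z=\sum_{i\in S}\left(\frac{b_iy_i}{z_i}+g_i(y)z_i\right)\ge2\sum_{i\in S}\sqrt{b_iy_ig_i(y)} .$$
In case (ii), two applications of the Cauchy–Schwarz inequality give
$$(\mu^\top y)^2\le\Big(\sum_{i\in S}\sqrt{b_i\mu_iy_i}\Big)^2\le(\mu^\top z)(y^\top\Sigma z)\le(\mu^\top z)\,\sigma(y)\,\sigma(z).$$
Both claims follow because $\sigma(z)=|b|^{1/2}$. □

We work in rescaled units. Given the target $s$ and lot sizes $h_i>0$, put
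$$\alpha=\frac{2\sqrt K}{s},\qquad\tilde\mu_i=\alpha h_i\mu_i,\qquad\tilde\sigma_{ij}=h_ih_j\sigma_{ij}. \tag{4}$$
A position $y$ in the rescaled market corresponds to $(h_iy_i)_i$ in the original one. The two have the same support, variance and risk contributions, and the Sharpe ratio of $y$ is $\alpha$ times that of $(h_iy_i)_i$. The target therefore becomes $2\sqrt K$.

We always choose $h_i\sigma_i\le1$, and we drop the tildes when working in the rescaled market. Buying or selling one lot of asset $i$ changes $y_i$ by $\pm1$ and changes $U$ by $\pm g_i(y)-\sigma_i^2/2$. Since now $\sigma_i\le1$,
$$\text{selling one lot of asset } i \text{ lowers } W \text{ by at most } g_i(y). \tag{5}$$

### 4.2 Accumulation

Throughout the algorithms, $S$ is the support of the current vector $y$.

---

**Algorithm 1** Accumulation

**Input:** a market with all $\sigma_i\le1$, positive integers $K$ and $N$, and caps $u_i\in\{1,2,\dots\}\cup\{\infty\}$.

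**Step 0:** Set $y=0$.

**Step 1:** If $N$ trades have been made, output $y$ and stop.

**Step 2:** If $g_i(y)<1$ for some $i\in S$, sell one lot of $i$ and go to Step 1.

**Step 3:** If $|S|=K$, accept the budget $1_S$ and stop.

**Step 4:** If $g_i(y)>3$ for some $i$ with $y_i<u_i$, buy one lot of $i$ and go to Step 1. Otherwise output $y$ and stop.

---

**Lemma 3** *If Algorithm 1 accepts $b$, then $z(b)$ has exactly $K$ holdings, equal contributions and Sharpe ratio at least $2\sqrt K$. Otherwise it outputs an integer vector $0\le y\le u$ with $|S|\le K$, $|y|\le N$ and $W(y)\ge2|y|$, and*
$$W(y)\ge\min\{N/2,\ U(q)-3|q|\}\qquad\text{for every real vector }0\le q\le u. \tag{6}$$

**Proof of Lemma 3** A purchase occurs only when $|S|<K$, so $|S|\le K$ throughout. At acceptance $y_ig_i(y)\ge1$ on $S$, and Lemma 2(i) gives the first claim.

Every trade increases $U(y)-2|y|$ by at least $1/2$. After $t$ trades we have $|y|\le t$, and therefore
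$$W(y)\ge\tfrac32|y|+\tfrac t2\ge\max\{2|y|,\ t/2\}.$$
This proves the remaining claims, except for (6) when the algorithm stops in Step 4.

In that case $g_i(y)\ge1$ on $S$, and $g_i(y)\le3$ whenever $y_i<u_i$. We claim that $g_i(y)(q_i-y_i)\le3q_i-y_i$ for every $i$. This is immediate if $y_i<u_i$. If $y_i=u_i$, then $i\in S$ and $q_i\le y_i$, so the left side is at most $q_i-y_i$. Concavity now gives
$$U(q)\le U(y)+g(y)^\top(q-y)\le U(y)+3|q|-|y|\le W(y)+3|q| .\qquad\square$$

### 4.3 Liquidation for exact parity

**Proof of Theorem 2** Put $\kappa=1+\ln K$ and $N=\lceil4K\kappa^2\rceil$. Rescale by (4) with $h_i=1/\sigma_i$, and take all $u_i=\infty$. In terms of the original data, let $\theta=2\sqrt K\kappa/\sigma(p)$ and $q_i=\theta\sigma_ip_i$. Condition (2) says that $\alpha\mu^\top p-3a(p)\ge2\sqrt K\kappa\,\sigma(p)$. The rescaled utility therefore satisfies
$$U(q)-3|q|=\theta\big(\alpha\mu^\top p-3a(p)\big)-\tfrac12\theta^2\sigma(p)^2\ge2K\kappa^2 .$$
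Run Algorithm 1. If it accepts, we are done. Otherwise, by Lemma 3, its output $y^0$ satisfies
$$W(y^0)\ge\max\{2K\kappa^2,\ 2Y\},\qquad Y=|y^0| . \tag{7}$$
In particular $Y\ge1$. Starting from $y^0$, repeat the following step while $y\ne0$:

> If $g_i(y)<\dfrac{K}{|S|\,y_i}$ for some $i\in S$, sell one lot of $i$. Otherwise accept $1_S$ and stop.

At acceptance $y_ig_i(y)\ge K/|S|$ on $S$, so Lemma 2(i) gives $\mathrm{Sh}(z(1_S))\ge2\sqrt K$. It remains to show that $y$ cannot reach zero.

Suppose that it does. Number the assets held in $y^0$ in the reverse of the order in which they are sold out. Whenever a lot of asset $r$ is sold, we have $|S|\ge r$. By (5) and $W(0)=0$,
$$W(y^0)<K\sum_r\frac1r\sum_{j=1}^{y^0_r}\frac1j\le K\kappa\,(1+\ln Y). \tag{8}$$
The first bound in (7) gives $1+\ln Y>2\kappa$, that is, $Y>K\exp(\kappa)$. The function $Y/(1+\ln Y)$ is increasing on $[1,\infty)$. Hence the second bound in (7), together with (8), gives
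$$\frac{K\kappa}2>\frac{Y}{1+\ln Y}>\frac{K\exp(\kappa)}{2\kappa}.$$
This is impossible, because $\kappa^2\le\exp(\kappa)$ for all $\kappa\ge0$.

There are at most $2N$ trades in total. Each takes $O(n)$ operations, since $g$ is updated with one column of the covariance matrix. □

### 4.4 Liquidation for a general tolerance

With tolerance $\gamma$, large holdings can receive larger budgets. This lets one round of sales reduce the bound on the support size by the factor $2\gamma$.

Put $k_j=\gamma m(2\gamma)^j$. Let $E$ and $T$ be the least nonnegative integers with $k_E\ge K$ and $\gamma m2^T\ge N$.

---

**Algorithm 2** Liquidation

**Input:** the output $y$ of Algorithm 1, and $\gamma$, $m$.

For $k=k_{E-1},k_{E-2},\dots,k_0$ (the *rounds*), and within each round for $t=2^T,2^{T-1},\dots,1$ (the *stages*), do the following.

**Step 1:** Put $w_i=\min\{1,y_i/t\}$ for all $i$. If $|w|\le k$, end the stage.

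**Step 2:** If $g_i(y)<\dfrac{3K}{k\max\{y_i,t\}}$ for some $i\in S$, sell one lot of $i$ and go to Step 1.

**Step 3:** Accept the budget with $b_i=\max\{w_i,1/\gamma\}$ on $S$ and $b_i=0$ elsewhere, and stop.

If no budget is accepted, output $y$. There are no rounds when $E=0$.

---

**Lemma 4** *If Algorithm 2 accepts $b$, then $z(b)/|z(b)|$ belongs to $\mathcal P(K,\gamma,m)$ and has Sharpe ratio at least $2\sqrt K$. Otherwise its output has $|S|\le\gamma m$, and $W$ has decreased by at most $3KE(T+1)$.*

**Proof of Lemma 4** For $t=1$ we have $|w|=|S|$. A completed round with parameter $k$ therefore leaves $|S|\le k$. Initially $|S|\le K\le k_E$. By induction, $|S|\le2\gamma k$ during the round with parameter $k$, and the final output has $|S|\le k_0=\gamma m$.

At acceptance, the nonzero entries of $b$ lie in $[1/\gamma,1]$, and $|b|\ge|w|>k\ge m$. This proves feasibility. Moreover,
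$$|b|\le|w|+|S|/\gamma\le3|w|,\qquad y_ig_i(y)\ge\frac{3K}{k}\,w_i\quad(i\in S).$$
Since $b\ge w$, Lemma 2(i) gives
$$\mathrm{Sh}(z(b))\ge\frac{2\sqrt{3K/k}\;|w|}{\sqrt{3|w|}}\ge2\sqrt K .$$

To bound the loss in one round, use the nonnegative potential
$$\Psi_t(y)=\sum_i\sum_{r=1}^{y_i}\frac1{\max\{r,t\}} .$$
At the start of the round it is at most $N/2^T\le\gamma m\le k$. When $t$ is halved, only the terms with $r\le t$ can change, and each grows by at most $1/t$. There are $t|w|$ such terms, and $|w|\le k$ because the stage has just ended. So each of the $T$ halvings adds at most $k$ to the potential.

A sale of asset $i$ lowers the potential by $1/\max\{y_i,t\}$. By (5), it lowers $W$ by at most $3K/k$ times that amount. The loss in the round is thus at most $(3K/k)(T+1)k=3K(T+1)$. There are $E$ rounds. □

**Proof of Theorem 3** Let $\Lambda=\Lambda_\gamma(K/m)$, with $\ell=\log_2(2+K/(\gamma m))$ as in (1). Put
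$$L=\lceil200\Lambda\rceil,\qquad N=LK,\qquad c=N/m .$$
Since $1\le\Lambda\le2\ell^2$, we have $L\le201\Lambda\le402\ell^2$. Hence
$$E\le1+\frac{\ell}{\log_2(2\gamma)}=\frac\Lambda\ell,\qquad T+1\le2+\log_2L+\ell\le11+3\ell\le14\ell ,$$
and consequently
$$3KE(T+1)\le42K\Lambda\le N/4 . \tag{9}$$

i) *Lots and caps.* In terms of the original data, define
$$u_i=\left\lceil\frac{c\,\sigma_i}{\alpha\mu_i}\right\rceil,\qquad h_i=\frac{c}{\alpha\mu_iu_i},\qquad\theta=\frac{N}{\alpha\mu^\top p},\qquad q_i=\frac{\theta p_i}{h_i}.$$
Then $h_i\sigma_i\le1$, $\tilde\mu_iu_i=c$ and $1/h_i\le\sigma_i+\alpha\mu_i/c$. We have $\tilde\mu^\top q=N$ and $\tilde\mu_iq_i=N\mu_ip_i/\mu^\top p\le c$, so $q\le u$. Also $|q|\le\theta a(p)+m$.

Condition (3) and $\sqrt L\le15\sqrt\Lambda$ give $\theta\sigma(p)\le\sqrt N/2$ and $\theta a(p)\le N/12$. As $3m\le3K\le N/8$, the rescaled utility satisfies
$$U(q)-3|q|\ge N-\frac N8-\frac N4-\frac N8=\frac N2 .$$

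ii) *Running the algorithms.* From now on we work in the rescaled market. Run Algorithm 1 and then Algorithm 2. If either accepts a budget, Lemma 3 or Lemma 4 finishes the proof. (For Algorithm 1 the risk shares are $1/K\le1/m$.)

Otherwise (6), Lemma 4 and (9) show that the final vector $y$ satisfies
$$W(y)\ge N/4,\qquad|S|\le\min\{K,\gamma m\},\qquad\mu_iy_i\le c\ \text{ for all } i.$$
In particular $y\ne0$. With $R=\mu^\top y$ we obtain
$$R\ge\frac N4+\frac{\sigma(y)^2}2\ge\sigma(y)\sqrt{N/2}. \tag{10}$$

iii) *The final budget.* The hypothesis on $p$ implies $n\ge m$. Choose $S'\supseteq S$ with $|S'|=\max\{|S|,m\}$, so that $|S'|\le\min\{K,\gamma m\}$. Put $b_i=\max\{\mu_iy_i,c/\gamma\}$ on $S'$ and $b_i=0$ elsewhere. Then $|b|\le R+mc=R+N$.

If $|b|<N$, raise entries on $S'$, keeping each at most $c$, until $|b|=N$. This is possible because $|S'|c\ge N$. In either case the nonzero entries of $b$ lie in $[c/\gamma,c]$, and
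$$mc=N\le|b|\le R+N\le5R .$$
Thus $z(b)/|z(b)|\in\mathcal P(K,\gamma,m)$. By Lemma 2(ii) and (10),
$$\mathrm{Sh}(z(b))\ge\frac{R}{5\,\sigma(y)}\ge\frac{\sqrt{N/2}}5\ge2\sqrt K .$$

There are at most $2N$ trades and $E(T+1)\le N$ stages, each requiring $O(n)$ operations. Finally, $N=O(K\log^2(2K))$. □

## 5 Worst-case analysis

We construct markets with $dG$ independent low-risk investments, arranged in $G$ blocks of $d$. An unconstrained portfolio can diversify over all of them. A balanced portfolio does no better, up to a constant factor, than a single one of them.

Two separate effects cause this. Within a block, positivity of the contributions forces the large holdings to grow geometrically. Across blocks, the numbers of hedging assets differ so much that one block dominates the risk of the hedged blocks.

### 5.1 The markets

Fix $\gamma\ge1$ and integers $1\le G\le d$. For $1\le k\le G$ and $1\le j\le d$ put
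$$n_k=d^2(16\lceil\gamma\rceil)^k,\qquad\beta_j=d\,2^j .$$
Choose any $A>0$ with
$$A^2\ge\Big(1+\sum_j\beta_j^2\Big)\sum_kn_k, \tag{11}$$
and let $B_j=(A^2-1-\beta_j^2)^{1/2}$. Then $B_j^2\ge n_1-1\ge dG$.

Let $\xi_{kj}$, $\eta_{kj}$ and $F_{kt}$ be independent standard normal variables. Block $k$ consists of $d$ *pairs* of assets and $n_k$ *hedges*, with centered returns
$$r_{kj}^\pm=\xi_{kj}\pm B_j\eta_{kj}-\frac{\beta_j}{\sqrt{n_k}}\sum_{t=1}^{n_k}F_{kt}\quad(1\le j\le d),\qquad r_{kt}=AF_{kt}\quad(1\le t\le n_k).$$
Every asset has variance $A^2$, and different blocks are independent.

Within block $k$, denote the holdings of the pairs by $x_j^\pm$ and those of the hedges by $w_t$. Put
$$x_j=x_j^++x_j^-,\qquad\Delta_j=x_j^+-x_j^-,\qquad f=\frac1{\sqrt{n_k}}\sum_j\beta_jx_j,\qquad\delta_t=Aw_t-f .$$
The variance of the holdings in the block is
$$Q_k=\sum_j\big(x_j^2+B_j^2\Delta_j^2\big)+\sum_t\delta_t^2 . \tag{12}$$
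This quadratic form vanishes only at zero, so the covariance matrix is positive definite.

### 5.2 Balanced portfolios in these markets

**Lemma 5** *In the market of Sect. 5.1, some portfolio has variance at most $1/(dG)$, while every $\gamma$-balanced portfolio has variance at least $1/81$.*

**Proof of Lemma 5** Take $x_j^\pm=1/2$ and $w_t=f/A$ in every block. This position has variance $dG$ and capital at least $dG$. Normalizing it proves the first claim.

Now take a $\gamma$-balanced position, scaled so that the contributions of its holdings lie in $[1,\gamma]$. Let $Q=\sum_kQ_k$ be its variance. It suffices to show that its capital is at most $9\sqrt Q$. Call a pair *complete* if both of its assets are held, and call block $k$ *full* if at least $n_k/2$ of its hedges are held. The following four estimates cover all holdings.

i) *Hedges.* By the Cauchy–Schwarz inequality and (12), in block $k$ we have
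$$A\sum_tw_t=\sum_t\delta_t+\sqrt{n_k}\sum_j\beta_jx_j\le\Big(n_k\big(1+\textstyle\sum_j\beta_j^2\big)Q_k\Big)^{1/2}.$$
Sum over $k$ and use Cauchy–Schwarz again. By (11), the hedges hold capital at most $\sqrt Q$.

ii) *Incomplete pairs.* Here $x_j=|\Delta_j|$. There are at most $dG$ such pairs, and $B_j^2\ge dG$. By (12), their total capital is at most $\sqrt{dG}\,\sqrt{Q/(dG)}=\sqrt Q$.

iii) *Pairs in blocks that are not full.* In such a block $\delta_t=-f$ for more than $n_k/2$ indices $t$. Therefore
$$Q_k\ge\tfrac12\Big(\sum_j\beta_jx_j\Big)^2\ge2d^2\Big(\sum_jx_j\Big)^2 .$$
The capital of all these pairs is at most $\sqrt{GQ/(2d^2)}\le\sqrt Q$.

iv) *Complete pairs in full blocks.* The contributions of the assets in block $k$ sum to $Q_k$. For a full block this gives
$$n_k/2\le Q_k\le\gamma(n_k+2d)\le2\gamma n_k . \tag{13}$$
Put $\tau=n_k^{-1/2}\sum_t\delta_t$ and $\tau_+=\max\{\tau,0\}$. The covariances of the two assets of pair $j$ with the position are $x_j\pm B_j^2\Delta_j-\beta_j\tau$.

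For a complete pair both covariances are positive, so $x_j>\beta_j\tau$. As $x_j>0$, also $x_j>\beta_j\tau_+$. Adding the two contributions gives
$$x_j(x_j-\beta_j\tau)+B_j^2\Delta_j^2\le2\gamma .$$
Both $x_j$ and $x_j-\beta_j\tau$ are at least $x_j-\beta_j\tau_+>0$. It follows that
$$\beta_j\tau_+<x_j\le\beta_j\tau_++\sqrt{2\gamma}.$$
If the block has a complete pair, let $J$ be the largest index of one. Since $\sum_{j\le J}\beta_j\le2\beta_J$,
$$\sum_{j\text{ complete}}x_j\le2\beta_J\tau_++d\sqrt{2\gamma}\le2x_J+d\sqrt{2\gamma}\le3\sqrt{Q_k}.$$
The last step uses $x_J^2\le Q_k$ and $Q_k\ge n_k/2\ge8\gamma d^2$.

For full blocks $k<k'$, (13) yields
$$Q_k/Q_{k'}\le4\gamma\,(16\lceil\gamma\rceil)^{k-k'}\le4^{k-k'} .$$
Comparing with the last full block gives $\sum_{k\text{ full}}\sqrt{Q_k}\le2\sqrt Q$. The capital in this case is thus at most $6\sqrt Q$.

The four bounds add up to $9\sqrt Q$. □

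### 5.3 The matching lower bound

**Proof of Theorem 1, lower bound** All markets used here have unit variances.

First take $\Sigma=(1-v/2)I+(v/2)ee^\top$ with $n\ge\max\{m,2/v\}$. The equally weighted portfolio shows that this market is $(v,m)$-admissible. Every portfolio with at most $K$ assets has variance at least $v/2+(1-v/2)/K$. Hence
$$\Phi\ge\tfrac12\,(v+1/K). \tag{14}$$

Put $\ell=\log_2(2+1/(\gamma mv))$ and $\nu=\log_2(2\gamma)\ge1$, so that $\Lambda=\ell(1+\ell/\nu)$. If $\ell<15$, then $\Lambda\le240$ and (14) suffices.

Suppose that $\ell\ge15$. Set
$$d=\lfloor\ell/15\rfloor,\qquad G=\lceil d/\nu\rceil,\qquad A^2=\frac1{mv\,dG}.$$
Then $1\le G\le d$. Also $\ell\le30d$ and $1+\ell/\nu\le31G$, so $\Lambda\le930\,dG$.

We check (11). We have $1+\sum_j\beta_j^2\le2d^24^d$ and $\sum_kn_k\le2d^2(32\gamma)^G$. Moreover $32\gamma\le2^{5\nu}$, $(G-1)\nu\le d$ and $d\le2^{d-1}$. Therefore
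$$dG\Big(1+\sum_j\beta_j^2\Big)\sum_kn_k\le4d^6\,4^d(32\gamma)^G\le\gamma\,2^{13d+1}\le\gamma\,2^{\ell-1}\le\gamma(2^\ell-2)=\frac1{mv},$$
which is (11).

Divide all returns of Sect. 5.1 by $A$, so that every variance becomes one. By Lemma 5, some portfolio now has variance at most $mv$, and every $\gamma$-balanced portfolio has variance at least $dG\,mv/81$.

Take $m$ independent copies of this market. Investing $1/m$ in the low-variance portfolio of each copy gives weights at most $1/m$ and variance at most $v$. So the combined market is $(v,m)$-admissible.

Let $x$ be a $\gamma$-balanced portfolio of the combined market, with capital $c_i$ in copy $i$. Its restriction to each copy is zero or $\gamma$-balanced. Hence
$$V(x)\ge\frac{dG\,mv}{81}\sum_{i=1}^mc_i^2\ge\frac{dG\,v}{81}\ge\frac{v\Lambda}{75330}.$$
Together with (14), this gives $v\Lambda+1/K\le75332\,\Phi$. □

## 6 Conclusion

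For long-only portfolios, Euler contributions and asset variances at most one, we have determined the worst-case trade-off among variance, sparsity and risk diversification up to absolute constants. No assumption is made on the signs of the correlations or on the size of the market. Sparsity adds a term of order $1/K$. Exact parity multiplies the benchmark variance $v$ by a factor of order $\log^2(2/v)$, and formula (1) describes how a tolerance reduces this factor. The upper bounds are attained by $O(K\log^2(2K))$ trades in integer lots, followed by one convex problem.

These are worst-case statements for known moments, and they do not address estimation error. The constants in Theorems 1 and 3 have not been optimized, so Theorem 2 is the form best suited to numerical use.
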